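\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Binom}{\operatorname{Binomial}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{True Skewness of Large Ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution is truly negatively skewed when its Fr\'echet $p$-means decrease in $p$. We consider the magnetization of a ferromagnetic Ising model on $N$ sites in which the total coupling at each site is at most $L$ and the fields lie in $[1/L,L]$. For every $p_0>1$ we prove that its $p$-means decrease strictly on all of $[p_0,\infty)$ once $N\ge N_0(L,p_0)$. Nothing is assumed about the geometry, and $L$ may be large, so low temperatures are included. We also prove that the left tail dominates the right tail at all distances greater than $C(L)\sqrt N$ from the mean. Both results rest on a large-deviation form of the Griffiths--Hurst--Sherman inequality that holds for metastable states, which the moment generating function does not detect.
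\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{S:Intro}

Pearson's coefficients of skewness can disagree in sign. Kovchegov \cite{K} observed that each of them compares two members of a single family of centers, and proposed to ask that the whole family be monotone.

\begin{definition}[Kovchegov \cite{K}, 2022]
Let $X$ be a bounded, non-constant random variable and let $p>1$. The \textbf{$p$-mean} $\nu_p$ is the minimizer of $a\mapsto E|X-a|^p$, or equivalently the unique solution of
\[
E[(X-\nu_p)_+^{p-1}]=E[(\nu_p-X)_+^{p-1}].
\]
We call $X$ \textbf{truly negatively skewed} (resp.\ \textbf{truly positively skewed}) on an interval of exponents if $\nu_p$ is strictly decreasing (resp.\ increasing) there.
\end{definition}

\noindent Thus $\nu_2$ is the mean, and $\nu_4-\nu_2$ has the sign of the third central moment \cite[Proposition 1]{K}.

Kovchegov \cite{K} and Kovchegov, Negr\'on, Pertel and Wang \cite{KNPW} proved true skewness for a list of classical continuous laws, mainly by locating the crossings of an explicit density with its reflection. This approach is related to van Zwet's \cite{vZ}. The paper \cite{KNPW} then turns to sums and to discrete laws, and meets counterexamples: even $\Binom(2,1/3)$ is not truly skewed. This raises the question of whether the property survives for any broad class of discrete sums, in particular for sums whose law cannot be written down.

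We show that it survives for one of the most studied classes of dependent sums.

\begin{definition}
A \textbf{ferromagnet} on a set $V$ of $N$ sites is a probability measure
\[
\mu(\sigma)\propto\exp\Big(\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y+\sum_xh_x\sigma_x\Big),\qquad\sigma\in\{-1,1\}^V,
\]
with couplings $J_{xy}=J_{yx}\ge0$, $J_{xx}=0$, and real fields $h_x$. Its \textbf{magnetization} is $M=\sum_x\sigma_x$. For $L\ge1$, the class $\F_L$ consists of the ferromagnets with
\[
\sum_yJ_{xy}\le L\quad\text{and}\quad 1/L\le h_x\le L\qquad\text{for all }x.
\]
\end{definition}

\noindent Fix any temperature and any positive field. Then one class $\F_L$ contains the Ising models on all graphs of a given maximum degree, including boxes of $\mathbb Z^d$ and expanders, as well as the Curie--Weiss models of all sizes. Our main result, Theorem \ref{main}, says that $M$ is truly negatively skewed on $[p_0,\infty)$ for every sufficiently large member of $\F_L$. Here $p_0>1$ is arbitrary. The restrictions to $p_0>1$ and to large $N$ cannot be removed, and we make no claim about the median or the mode.

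Throughout, $\mu_u$ and $E_u$ refer to the ferromagnet with fields $h_x+u$, and
\[
f(j)=\mu(M=j),\qquad m=E[M],\qquad\Lambda(u)=\log E[e^{uM}].
\]
A \emph{value} of $M$ is an element of $\{-N,-N+2,\dots,N\}$.

\subsection{Existing results for ferromagnets}

We use the following classical facts. Write $\sigma_A=\prod_{x\in A}\sigma_x$.

\begin{theorem}\label{classical}
The following hold for every ferromagnet.
\begin{enumerate}[label=(\alph*)]
\item \emph{(FKG \cite{FKG})} Increasing functions of $\sigma$ are non-negatively correlated. The same is true for any positive log-supermodular measure on the subsets of a finite set.
\item \emph{(Griffiths, Ginibre \cite{Gin})} For non-negative fields, $E[\sigma_A]$ is non-negative and is non-decreasing in each coupling and each field. Replacing the fields $h_x$ by fields $g_x$ with $|g_x|\le h_x$ does not increase $|E[\sigma_A]|$.
\item \emph{(GHS \cite{GHS})} For non-negative fields and any sites $x,y,z$,
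\[
E\big[(\sigma_x-E\sigma_x)(\sigma_y-E\sigma_y)(\sigma_z-E\sigma_z)\big]\le0.
\]
\item \emph{(Lee--Yang \cite{LY})} The polynomial
\[
Z(\zeta)=\sum_{A\subset V}\exp\Big(-2\sum_{x\in A,\,y\notin A}J_{xy}\Big)\prod_{x\in A}\zeta_x
\]
does not vanish when all $|\zeta_x|<1$. With $\zeta_x=e^{-2h_x}$, its terms are proportional to the probabilities that the set of minus spins is $A$.
\end{enumerate}
\end{theorem}

In the present language, the GHS inequality gives the single comparison $\nu_4\le\nu_2$. Lebowitz \cite{Leb} reproved and extended it by duplicating the system. Higher cumulants at zero field were treated by Shlosman \cite{Sh} and by Camia, Jiang and Newman \cite{CJN}. Fields of mixed sign were treated by Ding, Song and Sun \cite{DSS}; see also \cite{ABBD}. Zero-free regions yield central and local limit theorems for $M$ \cite{LPRS}. We know of no published result on the monotonicity of the $p$-means of $M$.

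These tools control $\Lambda$ and its derivatives, which is not enough. For $p$ of order $N$, the $p$-mean depends on large deviations of $M$, and at that scale $\Lambda$ determines only the convex hull of $-\log f$. At low temperature $-\log f$ can be far from convex, as it is in the Curie--Weiss model \cite{Ellis}. The weight $(\nu_p-M)_+^{p-1}$ can then select a metastable state lying above the convex hull. On a general graph there is no description of these states. Our main new ingredient, Theorem \ref{meta}, bounds their probability without describing them.

\section{Results}

\subsection{True skewness of the magnetization}\label{Ss:Main}

\begin{theorem}\label{main}
Let $L\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For every $p_0>1$ there is $N_0=N_0(L,p_0)$ such that the magnetization of every ferromagnet in $\F_L$ with $N\ge N_0$ is truly negatively skewed on $[p_0,\infty)$.
\item There is $p_1=p_1(L)$ such that the magnetization of every ferromagnet in $\F_L$, of any size, is truly negatively skewed on $[p_1,\infty)$.
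\end{enumerate}
\end{theorem}

\noindent One $N_0$ serves for all real $p\ge p_0$, however large $p$ is compared with $N$. The case without interaction covers the binomial laws discussed in \cite{KNPW}.

\begin{corollary}\label{bernoulli}
Let $0<\delta<1/4$ and $p_0>1$. For $N\ge N_0(\delta,p_0)$, every sum of $N$ independent Bernoulli variables with parameters in $[\delta,\frac12-\delta]$ is truly positively skewed on $[p_0,\infty)$.
\end{corollary}

\noindent The next proposition shows that $p_0=1$ cannot be allowed, that $N_0$ must depend on the lower bound for the fields, and that the sign of the couplings matters.

\begin{proposition}\label{sharp}
Take a uniform field $h>0$.
\begin{enumerate}[label=(\alph*)]
\item If $J=0$, $e^{2h}=3/2$ and $N\equiv2\pmod5$, then $\nu_p<\nu_2$ for all $p>1$ close enough to $1$.
\item If $J=0$, $N$ is even and $h$ is small enough in terms of $N$, then $\nu_p>\nu_2$ for some $p>2$.
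\item For $N/2$ independent pairs of spins, each pair with coupling $-1$, and for all $h$ below an absolute constant, $\nu_4>\nu_2$.
\end{enumerate}
\end{proposition}

\subsection{An inequality for metastable states}\label{Ss:Meta}

For a ferromagnet in $\F_L$ and $b\ge0$, put
\begin{equation}\label{H}
H_+(b)=\int_0^bv\,\Lambda''(v)\,dv,\qquad H_-(b)=\int_0^bv\,\Lambda''\big((v-2/L)_+\big)\,dv.
\end{equation}
The quantity $H_+(b)=b\Lambda'(b)-\Lambda(b)$ is the relative entropy of $\mu_b$ with respect to $\mu$. It is the cost of the state obtained by pushing $M$ upward with force $b$. The GHS inequality implies that $H_-(b)$ exceeds $H_+(b)$ by an amount of order $N$ when $b>0$ is fixed (Lemma \ref{regular}).

\begin{theorem}\label{meta}
For all $L,K\ge1$ and $\epsilon>0$ there are $\eta>0$ and $N_0$ with the following property. Take a ferromagnet in $\F_L$ with $N\ge N_0$, a number $b\in[1/K,K]$, and a value $k$ of $M$ such that
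\begin{equation}\label{touch}
f(j)\le f(k)\exp\Big(b(j-k)+\frac{K(j-k)^2}{N}+\eta N\Big)\qquad\text{for all }j.
\end{equation}
Then $-\log f(k)\ge H_-(b)-\epsilon N$.
\end{theorem}

\begin{remark}\label{local}
Condition \eqref{touch} is local. Since $f(k)\ge e^{-CN}$ (Lemma \ref{regular}), it suffices to check it for $|j-k|\le cN$, at the price of enlarging $K$. In particular it holds whenever $k$ is a local maximum of $f(j)e^{-bj}$ on that scale, global or not. So every state that a downward force $b$ can hold in place, even a metastable one, costs more than the state produced by an upward force $b$.
\end{remark}

\subsection{Comparison of the two tails}\label{Ss:Tails}

True skewness was introduced to express the idea that one tail spreads farther than the other. Theorem \ref{meta} also gives this directly, with no loss in the constant or in the exponent.

\begin{theorem}\label{tails}
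For every $L\ge1$ there is $C=C(L)$ such that every ferromagnet in $\F_L$ satisfies
\[
\mu(M\ge m+t)\le\mu(M\le m-t)\qquad\text{for all }t\ge C\sqrt N.
\]
\end{theorem}

\noindent Some restriction on $t$ is needed, because the two sides have the same integral over $t>0$ and $M$ is not symmetric.

\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line. These constants, and the symbols $O$, $o$, $\asymp$, are uniform over $\F_L$. They may depend on $L$ and on the other parameters fixed in the statement being proved.

\subsection{Preliminary estimates}

\begin{lemma}\label{regular}
For ferromagnets in $\F_L$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $f(j)\ge e^{-CN}$ for every value $j$.
\item $\Lambda$ is analytic in $\operatorname{Re}u>-1/L$, and each of its derivatives is $O(N)$ on compact subsets of this half-plane.
\item $\Lambda''\ge cN$ and $\Lambda'''\le-cN$ on compact subsets of $(-1/L,\infty)$, and $\Lambda'(u)\ge N\tanh u$ for $u\ge0$.
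\item $H_--H_+$ is non-decreasing, and $H_-(b)-H_+(b)\ge cN$ for each fixed $b>0$.
\item $|E_u[e^{i\theta M}]|\le e^{-cN\theta^2}+e^{-cN}$ for $|u|\le1/(2L)$ and $|\theta|\le\pi/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every configuration has probability at least $2^{-N}e^{-3LN}$, which gives (a).

Analyticity in (b) is the Lee--Yang theorem. Since $\operatorname{Re}\Lambda(u)\le N|\operatorname{Re}u|$, the function $N(u+2/L)-\Lambda(u)$ has non-negative real part on the half-plane. It equals $2N/L$ at $u=0$. Carath\'eodory's inequality and Cauchy's estimates give the bounds.

For (c), let $m_x=E_u[\sigma_x]$. Then $\tanh(1/L+u)\le m_x\le\tanh(2L+|u|)$, the lower bound by Griffiths' inequality. Expand the second and third central moments of $M$ as sums over sites and keep only the diagonal terms, as FKG and GHS permit:
\[
\Lambda''(u)\ge\sum_x(1-m_x^2),\qquad\Lambda'''(u)\le-2\sum_xm_x(1-m_x^2).
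\]
This proves (c), and (d) follows from (c) and \eqref{H}.

For (e) we use conditioning, as in \cite{DT}, together with the Edwards--Sokal coupling \cite{ES}. Write $J(A)$ for the sum of the couplings inside $A$. If each site belongs to $A$ independently with probability $1/(100L)$, then $|A|-100J(A)$ has expectation at least $N/(200L)$. So we can fix $A$ with $|A|\ge N/(200L)$ and $J(A)\le|A|/100$.

Given $\sigma$, open each pair $\{x,y\}\subset A$ with $\sigma_x=\sigma_y$ independently with probability $1-e^{-2J_{xy}}$. The number of open pairs is dominated by a sum of independent Bernoulli variables with total mean at most $|A|/50$. It therefore exceeds $|A|/4$ with probability at most $e^{-cN}$. Otherwise at least $|A|/2$ sites of $A$ meet no open pair. Given the open pairs and all other spins, the spins at these sites are independent, with fields bounded by $2L+1$. Each contributes a factor of modulus at most $e^{-c\theta^2}$.
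\end{proof}

\noindent The next lemma is a local limit theorem of a standard kind; compare \cite{DT,LPRS}. We need its relative error and its third derivative.

\begin{lemma}\label{llt}
For all $t\ge0$ we have $\mu(|M-m|\ge t)\le2e^{-ct^2/N}$. Moreover, there is $c_0>0$ such that, for large $N$, there is a function $U\in C^2(\R)$ with the following properties, where $I=[m-c_0N,m+c_0N]\subset(-N,N)$.
\begin{enumerate}[label=(\alph*)]
\item $f(j)=e^{-U(j)}(1+O(1/N))$ for all values $j\in I$.
\item $U''$ is non-decreasing, $U''\asymp1/N$ on $\R$, and $U'''\ge c/N^2$ on $I$.
\item $U(m)=O(\log N)$ and $U'(m)=O(1/N)$.
\item Each point of $I$ equals $\Lambda'(u)$ for some $|u|\le1/(2L)$, and
\[
U(\Lambda'(u))=u\Lambda'(u)-\Lambda(u)+O(\log N).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $|u|\le1/(2L)$ we have $\Lambda(u)-um\le CNu^2$. Since $|M-m|\le2N$, the first claim is Chernoff's bound with $u=\pm ct/N$.

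For $|u|\le1/(2L)$ define
\[
U(\Lambda'(u))=u\Lambda'(u)-\Lambda(u)+\tfrac12\log\big(\pi\Lambda''(u)/2\big).
\]
By Lemma \ref{regular}, this defines $U$ on an interval containing $I$ if $c_0$ is small, and at $\Lambda'(u)$ we have
\[
U'=u+O(N^{-1}),\qquad U''=\frac1{\Lambda''}+O(N^{-2}),\qquad U'''=-\frac{\Lambda'''}{(\Lambda'')^3}+O(N^{-3}).
\]
Extend $U$ to a $C^2$ function by keeping $U''$ constant on each remaining half-line. This gives (b), (c) and (d).

If $j=\Lambda'(u)$ is a value, then
\[
f(j)=e^{\Lambda(u)-uj}\,\frac1\pi\int_{-\pi/2}^{\pi/2}E_u[e^{i\theta(M-j)}]\,d\theta.
\]
The range $|\theta|>N^{-2/5}$ is negligible by Lemma \ref{regular}(e). On the remaining range the integrand is
\[
e^{-\Lambda''(u)\theta^2/2}\Big(1-\tfrac i6\Lambda'''(u)\theta^3+O(N\theta^4+N^2\theta^6)\Big).
\]
The cubic term integrates to zero, and (a) follows.
\end{proof}

\subsection{Proofs of results for Section \ref{Ss:Main}}

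In this subsection we assume Theorem \ref{meta}, whose proof in the next subsection uses nothing from this one.

For $s>0$ and $a\in(-N,N)$, let
\[
A_\pm(s,a)=\sum_jf(j)\big(\pm(j-a)\big)_+^s.
\]
Now take $a=\nu_{s+1}$, so that $A_+$ and $A_-$ have a common value $A$. The right and left parts of $M$ are the probability vectors
\[
w_\pm(j)=\frac{f(j)(\pm(j-a))_+^s}{A},\qquad\text{and we put}\quad\ell_\pm=\sum_{j\ne a}w_\pm(j)\log|j-a|.
\]
At this point $\partial_s(A_+-A_-)=A(\ell_+-\ell_-)$. As in the criterion of \cite{K}, the aim is to show that $\ell_->\ell_+$. We do so in three ranges of $s$.

\begin{lemma}\label{small}
For each $s_0\in(0,1]$ there is $\kappa>0$ such that, for large $N$, we have $\ell_->\ell_+$ whenever $s_0\le s\le\kappa N$.
\end{lemma}

\begin{proof}
Put $\rho=\sqrt{sN}$ and $\gamma=s_0/4$. The constants below do not depend on $\kappa$, which we shrink finitely many times.

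\textbf{Step 1: the smooth approximation.} Let $p=s+1$. By minimality of $a$ and Lemma \ref{llt},
\[
|a-m|\le\|M-a\|_p+\|M-m\|_p\le2\|M-m\|_p\le C\rho.
\]
Hence $|U'(a)|\le C\rho/N$. For $y>0$ set $G_\pm(y)=y^se^{-U(a\pm y)}$. Then $-(\log G_\pm)''=s/y^2+U''(a\pm y)$. The maximizer $y_\pm$ of $G_\pm$ solves $s/y=\pm U'(a\pm y)$, whose right side lies between $(cy-C\rho)/N$ and $C(y+\rho)/N$. Therefore $y_\pm\asymp\rho$. With $z=(y-y_\pm)/\sqrt N$, we get
\begin{equation}\label{gauss}
\frac{G_\pm(y)}{G_\pm(y_\pm)}\le e^{-cz^2}\quad(y>0),\qquad\frac{G_\pm(y)}{G_\pm(y_\pm)}\ge e^{-Cz^2}\quad(y\ge y_\pm/2).
\end{equation}
In particular $I_\pm:=\int_0^\infty G_\pm\asymp\sqrt N\,G_\pm(y_\pm)$. We take $\kappa$ so small that $|a-m|$ and $y_\pm+3\sqrt N$ are at most $c_0N/4$.

\textbf{Step 2: from sums to integrals.} We claim that, for $i=0,1$,
\begin{equation}\label{sumint}
\sum_{j\ne a}f(j)\big(\pm(j-a)\big)_+^s\log^i\frac{|j-a|}\rho
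=\frac12\int_0^\infty G_\pm(y)\log^i\frac y\rho\,dy+O\big(N^{-1/2-\gamma}I_\pm\big).
\end{equation}
Let $F(y)=G_\pm(y)\log^i(y/\rho)/G_\pm(y_\pm)$ for $y>0$, and $F(y)=0$ for $y\le0$.

For $y\ge y_\pm/2$ we have $|(\log G_\pm)'|\le C|z|/\sqrt N$ and $|(\log G_\pm)''|\le C/N$. So
\[
|F^{(n)}(y)|\le CN^{-n/2}(1+|z|)^3e^{-cz^2},\qquad n=0,1,2.
\]
For $r=y/y_\pm\le1/2$, convexity of $U$ gives
\[
G_\pm(y)/G_\pm(y_\pm)\le(re^{1-r})^s\le Cr^{s_0}(0.83)^s.
\]
In that range $|(\log G_\pm)^{(n)}|\le Cs/y^n$ for $n=1,2$. So
\[
|F^{(n)}(y)|\le Cy^{-n}(y/\rho)^{2\gamma},\qquad n=0,1,2.
\]
Together these bounds give
\begin{equation}\label{Fbounds}
\int|F|\le C\sqrt N,\qquad\int|F'|\le C,\qquad\int_0^4|F'|+\int_2^\infty|F''|\le CN^{-\gamma}.
\end{equation}

The sum of $F$ over a translate of $2\mathbb Z$ differs from $\frac12\int F$ by $\int F'\beta$, where $\beta$ is a $2$-periodic sawtooth with mean zero and $|\beta|\le1/2$. Averaging $\beta$ over its translates gives
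\[
\Big|\int F'\beta\Big|\le\frac12\sup_{0\le t\le2}\int|F'(y+t)-F'(y)|\,dy\le\int_0^4|F'|+\int_2^\infty|F''|\le CN^{-\gamma}.
\]
Replacing $e^{-U(j)}$ by $f(j)$ for $j\in I$ changes the sum of $F$ by $O(N^{-1/2})$, by Lemma \ref{llt}(a) and \eqref{Fbounds}.

It remains to treat $j\notin I$. By \eqref{gauss}, these points contribute $O(e^{-cN})$ to the sum of $F$. By Lemma \ref{llt}, they contribute at most $C(2N)^se^{-cN}\log N$ to the left side of \eqref{sumint}, while $G_\pm(y_\pm)\ge N^{-C}(c\rho)^s$. The ratio is at most $N^C(CN/s)^{s/2}e^{-cN}$, which is exponentially small in $N$ if $\kappa$ is small. This proves \eqref{sumint}.

\textbf{Step 3: a single crossing.} Put $g=G_-/I_-$ and $R(y)=U(a+y)-U(a-y)$, so that $G_+=G_-e^{-R}$. Since $A_+=A_-$, \eqref{sumint} and \eqref{Fbounds} give
\begin{align}
\int_0^\infty g\,(1-e^{-R})\,dy&=O(N^{-1/2-\gamma}),\label{mass}\\
\int_0^\infty g\,(1-e^{-R})\log\frac y\rho\,dy&=\ell_--\ell_++O(N^{-1/2-\gamma}).\label{logs}
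\end{align}
We have $R(0)=0$ and $R''\ge0$, and $R''(y)\ge cy/N^2$ for $y\le y_-+3\sqrt N$. Hence
\[
\big(R(y)/y\big)'=y^{-2}\int_0^ytR''(t)\,dt
\]
is non-negative everywhere, and is at least $c\rho/N^2$ on $B=[y_-,y_-+3\sqrt N]$. Choose $y_0\in[0,\infty]$ with $R\le0$ on $(0,y_0)$ and $R\ge0$ on $(y_0,\infty)$.

Let $B'$ be the outer third of $B$ that lies on the other side of the midpoint of $B$ from $y_0$. On $B'$ we have $|R|\ge c\rho^2\sqrt N/N^2=cs/\sqrt N$, and $g\ge c/\sqrt N$ by \eqref{gauss}. Therefore
\begin{equation}\label{bulk}
\int_{B'}g\,|1-e^{-R}|\,dy\ge c\min(1,s/\sqrt N)\ge c\sqrt{s/N}.
\end{equation}
By \eqref{mass} and \eqref{bulk}, $R$ must change sign, so $0<y_0<\infty$.

Put $\lambda=1+|\log(y_0/\rho)|$. On $B'$ we have $y\asymp\rho$ and $|y-y_0|\ge\sqrt N/2$. So $|\log(y/y_0)|$ is at least $c/\sqrt s$ and at least $\lambda-C$, hence at least $c\lambda/\sqrt s$. The product $(1-e^{-R})\log(y/y_0)$ is non-negative everywhere. Adding $\log(\rho/y_0)$ times \eqref{mass} to \eqref{logs}, and using \eqref{bulk}, we obtain
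\[
\ell_--\ell_+\ge c\lambda N^{-1/2}-C\lambda N^{-1/2-\gamma}>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{middle}
For each $\kappa>0$ and large $N$, we have $\ell_->\ell_+$ whenever $\kappa N\le s\le6LN$.
\end{lemma}

\begin{proof}
Suppose that $\ell_-\le\ell_+$. Write $\varphi=-\log f$, so that $0\le\varphi\le CN$ on the values of $M$. On the support of $w_\pm$,
\begin{equation}\label{ident}
\log A=s\log|j-a|-\varphi(j)-\log w_\pm(j).
\end{equation}
Average this against $w_-$ and against $w_+$. Both entropies lie in $[0,\log(N+1)]$, so
\[
\sum_jw_-(j)\varphi(j)\le\sum_jw_+(j)\varphi(j)+O(\log N).
\]
The points of weight less than $N^{-3}$ carry total weight $O(N^{-2})$. Hence there are values $k_-<a<k_+$ with $w_\pm(k_\pm)\ge N^{-3}$ and
\begin{equation}\label{contra}
\varphi(k_-)\le\varphi(k_+)+O(\log N).
\end{equation}

Let $d_\pm=|k_\pm-a|$ and $b_\pm=s/d_\pm$. One of the values $\pm N$ is at distance at least $N$ from $a$, so $2A\ge e^{-CN}N^s$. Also $d_\pm^s\ge N^{-3}A$. Thus $d_\pm\asymp N$ and $b_\pm\asymp1$. By \eqref{ident} and \eqref{contra} we have $s\log(d_-/d_+)\le O(\log N)$, so
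\begin{equation}\label{forces}
b_-\ge b_+-o(1).
\end{equation}

\textbf{The left part.} We have $w_-(j)\le N^3w_-(k_-)$ for all $j$, and $-\log(1-t)\le t+t^2$ for $t\le1/2$. So for $j-k_-\le d_-/2$,
\[
f(j)\le N^3f(k_-)\exp\big(b_-(j-k_-)+s(j-k_-)^2/d_-^2\big).
\]
By Remark \ref{local}, Theorem \ref{meta} applies with a fixed $K$ and any $\epsilon>0$. It gives
\begin{equation}\label{left}
\varphi(k_-)\ge H_-(b_-)-o(N).
\end{equation}

\textbf{The right part.} Since $N-a\ge d_+\ge cN$ and $\Lambda'(u)\ge N\tanh u$, the equation $u(\Lambda'(u)-a)=s$ has a solution $0<u\le C$. Put $d=\Lambda'(u)-a$. Then $d\le2N$, so $u\asymp1$ and $d\asymp N$.

By Chebyshev's inequality, $\mu_u(|M-a-d|\le N^{2/3})\ge1/2$. Since $f(j)=\mu_u(M=j)e^{\Lambda(u)-uj}$, it follows that
\[
\log A\ge s\log d-H_+(u)-O(N^{2/3}).
\]
Together with \eqref{ident}, this yields
\[
\varphi(k_+)\le H_+(u)+s\log(d_+/d)+O(N^{2/3}).
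\]
On the other hand,
\[
\varphi(k_+)\ge uk_+-\Lambda(u)=H_+(u)+s(d_+/d-1).
\]
The last two displays force $d_+/d=1+o(1)$. Hence $b_+=u+o(1)$ and $\varphi(k_+)\le H_+(u)+o(N)$.

The function $H_-$ is increasing, with derivative $O(N)$ on bounded sets. So \eqref{forces}, \eqref{left} and Lemma \ref{regular}(d) give
\[
\varphi(k_-)\ge H_-(u)-o(N)\ge H_+(u)+cN-o(N)\ge\varphi(k_+)+cN-o(N).
\]
This contradicts \eqref{contra}.
\end{proof}

\begin{lemma}\label{large}
For every $N$, we have $\ell_->\ell_+$ whenever $s\ge6LN$.
\end{lemma}

\begin{proof}
Keep $a$ fixed, and write $A_\pm(t,a)=f(\pm N)(N\mp a)^tS_\pm(t)$, where
\[
S_\pm(t)=\sum_{i=0}^N\frac{f(\pm(N-2i))}{f(\pm N)}\Big(1-\frac{2i}{N\mp a}\Big)_+^t.
\]
The couplings are non-negative and the fields are at most $L$, so the ratio of probabilities is at most $\binom Nie^{2Li}$. The last factor is at most $e^{-it/N}$. Hence
\[
0\le\log S_\pm(t)\le Ne^{2L-t/N}.
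\]
Since $f(N)/f(-N)\ge e^{2N/L}$, the equation $A_+=A_-$ gives
\[
s\log\frac{N+a}{N-a}\ge\frac{2N}L-Ne^{2L-s/N}.
\]
Clearly $\ell_+\le\log(N-a)$. By convexity of $\log S_-$,
\[
\ell_-=\log(N+a)+(\log S_-)'(s)\ge\log(N+a)-\frac2s\log S_-(s/2).
\]
Therefore $s(\ell_--\ell_+)\ge N\big(2/L-3e^{2L-s/(2N)}\big)\ge N(2/L-3e^{-L})>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $s_0=\min(p_0-1,1)$. For large $N$, Lemmas \ref{small}--\ref{large} show that $\ell_->\ell_+$ for all $s\ge s_0$.

Fix such an $s$ and let $a=\nu_{s+1}$. The smooth function $t\mapsto A_+(t,a)-A_-(t,a)$ vanishes at $t=s$. At any zero $t\ge s_0$ we have $a=\nu_{t+1}$, so the derivative there is negative. The function is therefore negative for all $t>s$. Since $A_+-A_-$ is strictly decreasing in its second argument, $\nu_{t+1}<\nu_{s+1}$ for $t>s$. This proves (a).

For (b), take $p_1=1+6LN_0(L,2)$. Use (a) when $N\ge N_0(L,2)$, and otherwise use Lemma \ref{large} with the same argument.
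\end{proof}

\begin{proof}[Proof of Corollary \ref{bernoulli}]
If the parameters are $q_x$, the sum has the law of $(N-M)/2$ with $J=0$ and $e^{2h_x}=(1-q_x)/q_x$. Its $p$-mean is $(N-\nu_p)/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
(a) For $N=5n+2$, the variable $X=(N-M)/2$ is $\Binom(N,2/5)$, with mean $2n+4/5$. For a $\Binom(N,q)$ law, an integer at distance less than $\min(q,1-q)$ from the mean is the unique median \cite{KB}. So the unique median of $X$ is $2n+1$. The $p$-means of $X$ converge to it as $p\downarrow1$, and therefore exceed the mean of $X$ for $p$ near $1$.

(b) Let $S$ be the magnetization at $h=0$. For fixed $p>2$, the implicit function theorem gives
\[
\nu_p=h\,\frac{E|S|^p}{(p-1)E|S|^{p-2}}+o(h)\qquad(h\downarrow0).
\]
As $p\downarrow2$, the coefficient of $h$ tends to $N/P(S\ne0)>N$. But $\nu_2=N\tanh h$.

(c) At $h=0$, the sum of one pair is non-zero with probability $q=1/(1+e^2)<1/3$. Its fourth cumulant is $16q(1-3q)>0$. This is the derivative in $h$ of its third cumulant, so the third cumulant is positive for small $h>0$. Third cumulants add over the pairs.
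\end{proof}

\subsection{Proofs of results for Section \ref{Ss:Meta}}

We need three lemmas, none of them new in method. The first is proved by Lebowitz's duplication argument \cite{Leb}.

\begin{lemma}\label{cov}
Consider two ferromagnets with the same couplings and with fields $g,g'$ satisfying $|g_z|\le g'_z$ for all $z$. Then $\Cov_g(\sigma_x,\sigma_y)\ge\Cov_{g'}(\sigma_x,\sigma_y)$.
\end{lemma}

\begin{proof}
Let $Z_T(g)$ be the partition function on $T\subset V$ with couplings $2J$ and fields $2g$, and let $\langle\cdot\rangle_{T,g}$ be the corresponding expectation. Let $S$ be the set where two independent samples of the ferromagnet with fields $g$ disagree. Its law is proportional to $Z_S(0)Z_{V\setminus S}(g)$, and
\[
\Cov_g(\sigma_x,\sigma_y)=2E\big[\mathbf 1_{\{x,y\in S\}}\langle\sigma_x\sigma_y\rangle_{S,0}\big].
\]
The quantity inside the expectation is increasing in $S$, by Griffiths' inequality. For $z\notin T$,
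\[
\frac{Z_{T\cup\{z\}}(g)}{Z_T(g)}=2\Big\langle\cosh\Big(2g_z+2\sum_{w\in T}J_{zw}\sigma_w\Big)\Big\rangle_{T,g}.
\]
Expand the hyperbolic cosine and apply Theorem \ref{classical}(b). For non-negative fields this ratio increases with $T$, so the law of $S$ under $g'$ is log-supermodular. Also, the ratio for $g$ is at most the ratio for $g'$. So the law of $S$ under $g$ has an increasing density with respect to its law under $g'$. The FKG inequality finishes the proof.
\end{proof}

Join $x$ and $y$ by an edge when $J_{xy}>0$, and let $B_x$ be the ball of integer radius $r$ about $x$ in this graph. For real $u$ define
\[
\psi_x(u,\sigma)=E_u\big[\sigma_x\mid\sigma_y,\ y\notin B_x\big],\qquad\Psi(u,\sigma)=\sum_x\psi_x(u,\sigma).
\]
We write $+$ for the configuration with all spins $+1$. The second lemma is an instance of the principle that a zero-free region implies locality \cite{LP,Regts}.

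\begin{lemma}\label{locality}
If all $h_x\ge1/L$, then $|\partial_u\Psi(u,+)-\Lambda''(u)|\le C(L)Ne^{-r/L}$ for $u\ge0$.
\end{lemma}

\begin{proof}
Write the Lee--Yang polynomial as $Z=Z_0+\zeta_xZ_1$, with $Z_0,Z_1$ free of $\zeta_x$, and put $R=\zeta_xZ_1/Z_0$. By Theorem \ref{classical}(d), $R$ is analytic in the open unit polydisc and $|R|\le|\zeta_x|$ there. Let $R^+$ be $R$ with the variables outside $B_x$ set to zero. At $\zeta_y=ze^{-2h_y}$ with $z=e^{-2u}$,
\[
E_u[\sigma_x]=\frac{1-R}{1+R},\qquad\psi_x(u,+)=\frac{1-R^+}{1+R^+}.
\]

If only the variables in a disconnected set are non-zero, then $Z$ factors over the components of that set. So every monomial in the Taylor series of $\log Z$ has connected support. The series of $\log(1+R)$ consists of those monomials that contain $\zeta_x$. It follows that $R-R^+$, as a function of $z$, vanishes to order at least $r$ at $z=0$.

Both $R$ and $R^+$ are bounded by $|z|e^{-2/L}$ on $|z|<e^{2/L}$. By the Schwarz lemma, on $|z|\le e^{1/L}$ we have $|R-R^+|\le2e^{-r/L}$, and also $|R|,|R^+|\le e^{-1/L}$. Hence the analytic continuations of $E_u[\sigma_x]$ and $\psi_x(u,+)$ differ by at most $C(L)e^{-r/L}$ on $\operatorname{Re}u\ge-1/(2L)$. Apply Cauchy's estimate and sum over $x$.
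\end{proof}

\noindent The third lemma is random sparsification, in the manner of \cite{BK}.

\begin{lemma}\label{sparse}
For $L\ge1$ and $\eta\in(0,1)$ there is $\Delta=\Delta(L,\eta)$ with the following property. If $J\ge0$ has row sums at most $L$, then there is $J^\sharp\ge0$, with row sums at most $2L$ and degrees at most $\Delta$, such that
\[
\Big|\sum_{\{x,y\}}(J_{xy}-J^\sharp_{xy})\sigma_x\sigma_y\Big|\le\eta N\qquad\text{for all }\sigma.
\]
\end{lemma}

\begin{proof}
Let $\theta>0$ be small. Keep every coupling of size at least $\theta$. Replace each other coupling independently by $\theta$ with probability $J_{xy}/\theta$, and by $0$ otherwise. For fixed $\sigma$, the change in energy is a sum of independent centered terms bounded by $\theta$, with total variance at most $\theta LN/2$. By Bernstein's inequality and a union bound, if $\theta$ is small in terms of $\eta$ and $L$, then with probability at least $3/4$ the change is at most $\eta N/2$ in absolute value for all $\sigma$.

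The new row sum $W_x$ has mean at most $L$ and variance at most $\theta L$. Therefore
\[
E[W_x;W_x>2L]\le2\operatorname{Var}(W_x)/L\le2\theta.
\]
Delete all edges at the sites with $W_x>2L$. If $\theta\le\eta/16$, then with probability at least $3/4$ their total weight is at most $\eta N/2$. Fix an outcome in both events. All remaining non-zero couplings are at least $\theta$, so we may take $\Delta=2L/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{meta}]
In Steps 1 and 2 we prove the conclusion under the following hypotheses: the degrees are at most $\Delta$, the fields are at least $1/L$, $b\in[0,K]$, and \eqref{touch} holds with $\eta=0$. Here $N_0$ may depend on $\Delta$. We fix the radius $r$ so that $K^2C(L)e^{-r/L}\le\epsilon/2$, with $C(L)$ from Lemma \ref{locality}.

\textbf{Step 1: an increasing event that contains the state.} Define the probability measure
\[
Q(\sigma)=\frac1W\,\mu(\sigma)\exp\Big(-b(M-k)-\frac{(K+1)(M-k)^2}N\Big).
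\]
Then $W\ge f(k)$, and \eqref{touch} gives $Q(M=j)\le e^{-(j-k)^2/N}$. Hence $E_Q|M-k|=O(N^{2/3})$.

The measure $Q$ is $\mu_{-b}$ reweighted by $\exp(-(K+1)(M-k)^2/N)$. The size of $B_x$ is bounded in terms of $\Delta$ and $r$. So changing the spins in $B_x$ changes this exponent by $O((1+|M-k|)/N)$. The conditional expectation of $\sigma_x$ under $Q$, given the spins outside $B_x$, therefore differs from $\psi_x(-b,\sigma)$ by $O((1+|M-k|)/N)$. Summing over $x$ and taking expectations, we obtain
\[
E_Q[\Psi(-b,\sigma)]=k+O(N^{2/3}).
\]
Let
\[
\mathcal E=\{\sigma:\Psi(-b,\sigma)\ge k-N^{3/4}\}.
\]
Since $\Psi\le N$, we get $Q(\mathcal E)\ge1/N$ for large $N$. By FKG, each $\psi_x(u,\cdot)$ is increasing, so $\mathcal E$ is an increasing event.

Put $\Gamma(u)=\log E[e^{u(M-k)};\mathcal E]$. Then
\begin{equation}\label{ends}
\Gamma(0)\le0,\qquad\Gamma(-b)\ge\log\big(WQ(\mathcal E)\big)\ge\log f(k)-\log N.
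\end{equation}

\textbf{Step 2: removing the force inside the event.} Condition $\mu_u$ on the spins outside $B_x$. What remains is a ferromagnet, in which $\sigma_x$ and $\mathbf 1_{\mathcal E}$ are increasing. By FKG,
\[
E_u[\sigma_x\mathbf 1_{\mathcal E}]\ge E_u[\psi_x(u,\sigma)\mathbf 1_{\mathcal E}].
\]
Summing over $x$ gives
\begin{equation}\label{Gammaprime}
\Gamma'(u)=E_u[M-k\mid\mathcal E]\ge\min_{\sigma\in\mathcal E}\Psi(u,\sigma)-k.
\end{equation}

Next, $\partial_u\psi_x(u,\sigma)$ is the sum over $y\in B_x$ of the conditional covariances of $\sigma_x$ and $\sigma_y$. For $u=-w\le0$, the conditional field at $y$ satisfies
\[
\Big|h_y-w+\sum_{z\notin B_x}J_{yz}\sigma_z\Big|\le h_y+(w-2/L)_++\sum_{z\notin B_x}J_{yz}.
\]
The right side is the conditional field at $y$ for $u=(w-2/L)_+$ and the configuration $+$. By Lemmas \ref{cov} and \ref{locality}, for every $\sigma$,
\[
\partial_u\Psi(-w,\sigma)\ge\partial_u\Psi\big((w-2/L)_+,+\big)\ge\Lambda''\big((w-2/L)_+\big)-C(L)Ne^{-r/L}.
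\]
Integrate this over $w\in[v,b]$, and use \eqref{Gammaprime} and the definition of $\mathcal E$. For $0\le v\le b$ we obtain
\[
\Gamma'(-v)\ge\int_v^b\Lambda''\big((w-2/L)_+\big)\,dw-N^{3/4}-KC(L)Ne^{-r/L}.
\]
A second integration, over $v\in[0,b]$, gives
\[
\Gamma(0)-\Gamma(-b)\ge H_-(b)-KN^{3/4}-\epsilon N/2.
\]
With \eqref{ends}, this shows $-\log f(k)\ge H_-(b)-\epsilon N$ for large $N$.

\textbf{Step 3: the general case.} Now assume the hypotheses of the theorem. Apply Lemma \ref{sparse} with the same $\eta$, keep the fields, and mark the objects of the new ferromagnet by $\sharp$. It belongs to $\F_{2L}$, and we define $H^\sharp_-$ by \eqref{H} with the original $L$. We have
\[
|\log f^\sharp-\log f|\le2\eta N,\qquad|\Lambda^\sharp-\Lambda|\le2\eta N\ \text{ on }\R.
\]
In this step the constants depend only on $L$ and $K$, and not on $\eta$ or $\Delta$.

Let $k'$ be a value that maximizes
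\[
q(j)=f^\sharp(j)\exp\big(-b(j-k)-2K(j-k)^2/N\big).
\]
By $q(k')\ge q(k)$ and \eqref{touch},
\[
f(k)e^{-2\eta N}\le q(k')\le f(k)\exp\big(3\eta N-K(k'-k)^2/N\big).
\]
Thus $|k'-k|\le\sqrt{5\eta}\,N$ and $\log f^\sharp(k')\ge\log f(k)-C\sqrt\eta\,N$.

The inequality $q(j)\le q(k')$ reads
\[
f^\sharp(j)\le f^\sharp(k')\exp\big(b'(j-k')+2K(j-k')^2/N\big),\qquad b'=b+4K(k'-k)/N.
\]
For small $\eta$ we have $b'\in[0,2K]$. So Steps 1 and 2, with $2K$ and $\epsilon/2$, give
\[
-\log f^\sharp(k')\ge H_-^\sharp(b')-\epsilon N/2
\]
once $N$ is large in terms of $L,K,\epsilon,\eta$.

The third derivatives of $\Lambda$ and $\Lambda^\sharp$ are $O(N)$ on $[0,2K+2]$. Comparing second differences with step $\eta^{1/3}$ shows that $|(\Lambda^\sharp)''-\Lambda''|\le C\eta^{1/3}N$ on $[0,2K]$. Also $|b'-b|\le C\sqrt\eta$. Hence
\[
-\log f(k)\ge H_-(b)-\epsilon N/2-C\eta^{1/3}N.
\]
Choose $\eta$ with $C\eta^{1/3}\le\epsilon/2$, and then choose $N_0$.
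\end{proof}

\subsection{Proofs of results for Section \ref{Ss:Tails}}

\begin{proof}[Proof of Theorem \ref{tails}]
We may assume that $N$ is large. Indeed, for bounded $N$ we can enlarge $C$ until the left side vanishes.

\textbf{Case 1: $C_1\sqrt N\le t\le c_1N$}, where $C_1$ is large and $c_1$ is small. By Lemma \ref{llt},
\begin{equation}\label{cubic}
U(m+y)-U(m-y)\ge cy^3/N^2-Cy/N,\qquad0\le y\le c_0N.
\end{equation}
To each value $j=m+y$ with $t\le y\le c_0N-2$, assign the largest value $j'\le m-y$. This map is injective. Rounding changes $U$ by $O(y/N)$, so for large $C_1$ we get $\log f(j')-\log f(j)\ge cy^3/N^2>0$.

For the pair with $y\in[c_1N,c_1N+2)$, the surplus $f(j')-f(j)$ is at least $\exp(-Cc_1^2N-C\log N)$. For small $c_1$, this exceeds the unassigned mass $\mu(M>m+c_0N-2)\le2e^{-cN}$. Summing over the pairs proves the claim.

\textbf{Case 2: $c_1N<t\le N-m$.} By Lemma \ref{regular}(d) we can fix $K_0\ge1$ such that
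\[
K_0N(1-\tanh K_0)\le H_-(1)-H_+(1).
\]
For $y\ge0$ let
\[
\Phi(y)=\max_{0\le u\le K_0}\big(u(m+y)-\Lambda(u)\big).
\]
This function is convex, $\Phi(0)=0$, and $b=\Phi'(y)$ is the maximizing $u$. Chernoff's bound gives $\mu(M\ge m+t)\le e^{-\Phi(t)}$. Moreover $\Phi(y)=H_+(b)+b(m+y-\Lambda'(b))$, and the last term vanishes unless $b=K_0$. By the choice of $K_0$ and Lemma \ref{regular}(c),(d),
\begin{equation}\label{PhiH}
\Phi(y)\le H_-(\Phi'(y)),\qquad0\le y\le N-m.
\end{equation}

Let $j_1$ be the smallest value with $j_1\ge m-c_1N$. Lemma \ref{llt} and \eqref{cubic} give $\log f(j_1)+\Phi(m-j_1)\ge c_2N$ for some $c_2>0$. Put $t'=t+c_2N/K_0$, and let $k$ maximize
\[
\Theta(j)=\log f(j)+\Phi\big(\min(m-j,t')\big)
\]
over the values $j\le m$. Then $\Theta(k)\ge c_2N$.

Suppose that $y:=m-k<t$, and let $b=\Phi'(y)$. Then $c_2N\le\Phi(y)\le by$, so $y\ge c_2N/K_0$ and $b\ge c_2/2$. For values $j$ with $|j-k|\le c_2N/K_0$ we have $0\le m-j\le t'$. By maximality of $k$ and convexity of $\Phi$,
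\[
\log f(j)-\log f(k)\le\Phi(y)-\Phi(m-j)\le b(j-k).
\]
By Remark \ref{local}, Theorem \ref{meta} applies with $\epsilon=c_2/2$. Together with \eqref{PhiH} it gives $\Theta(k)\le c_2N/2$, a contradiction.

Hence $k\le m-t$. Since $\Phi$ is $K_0$-Lipschitz,
\[
\mu(M\le m-t)\ge f(k)\ge e^{c_2N-\Phi(t')}\ge e^{-\Phi(t)}\ge\mu(M\ge m+t).
\]
For $t>N-m$ there is nothing to prove.
\end{proof}

\section{Discussion}

The discrete counterexample of \cite{KNPW} suggests that true skewness might be too rigid a notion for lattice variables. For ferromagnets, Theorem \ref{main} shows that the failure is limited. Within $\F_L$, monotonicity can break down only when $N$ and $p$ are both bounded, or when $p$ is close to $1$. Proposition \ref{sharp}(a) shows that the second exception persists for arbitrarily large $N$.

\subsection{Restricting to an increasing event}

The rigorous study of metastability by restricted ensembles goes back to Penrose and Lebowitz \cite{PL}. The proof of Theorem \ref{meta} restricts to an event that is increasing and is defined by local conditional expectations. Because the event is increasing, the restriction can only raise the magnetization relative to its local prediction, which is \eqref{Gammaprime}. Because the prediction is local, Lemma \ref{cov} applies to it with arbitrary boundary spins. We never need to know that the restricted system is stable, or that it has a limit.

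\subsection{Remaining questions}

We have not computed $N_0$, and we do not know whether the upper bounds on the couplings and fields are necessary. Our estimates also degenerate as the field tends to zero, so they say nothing about the critical scaling window. Proposition \ref{sharp}(b) shows that a statement uniform in the field has to start strictly above $p=2$. Is there an absolute constant $p_*$ such that the magnetization of every finite ferromagnet with positive fields is truly negatively skewed on $[p_*,\infty)$?

\end{document}
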